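# What Softmin Smoothing Buys in Robust Situational Reinforcement Learning: A Tight Tradeoff among Memory, Samples and Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust situational MDP guards against contamination of an uncontrollable context. Its Bellman operator contains a minimum over contexts, which Zhang et al. (2023) smooth into a softmin for computational reasons. We ask whether the smoothing also makes *learning* easier. We show that it saves nothing when memory is unlimited, and we determine what it saves otherwise. Consider $S$ endogenous states, $Z$ contexts, $n$ state–context–action triples, contamination level $\beta$ and temperature $\tau$. To compute a backup to accuracy $\epsilon$ with $M\gtrsim n$ bits, the number of transitions needed from a well-covered trajectory is

$$\tilde\Theta\Big(\frac{n}{\epsilon^2}+\frac{n^2}{M}\cdot\frac{\min\{S,Z,\omega^{-2}\}}{\omega^2}\Big),\qquad \omega=\tau+\epsilon/\beta .$$

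At positive temperature, the cost of limited memory therefore stays bounded as $\epsilon\to0$. An equally smooth approximation of the minimum can be polynomially more expensive. For the log-sum-exp softmin, we also learn the optimal Q-function with Q-table memory at the non-robust rate $(1-\gamma)^{-3}\epsilon^{-2}$ per cover time, after a burn-in.

## 1. Introduction

Many control problems involve a signal that the agent observes but cannot influence, such as the demand faced by a warehouse. Zhang et al. (2023) call this signal the context and introduce the robust situational MDP (RS-MDP). At each step, with probability $\beta$, a context player selects the next context. The endogenous transition is left intact.

Restricting the adversary in this way changes the form of the Bellman operator. When the whole state is contaminated, the adversary's term is $\min V$, and Q-learning needs almost no modification (Wang & Zou, 2021). In an RS-MDP the term is $\min_{z'}\mathbb E_{s'}V(s',z')$, a minimum of many unknown expectations for every entry of the Q-table. A trajectory delivers the samples for all entries interleaved. It is thus unclear whether a learner that stores little more than a Q-table can use them efficiently.

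Zhang et al. replace the minimum by a softmin to handle large context spaces, and they bound the resulting bias. Their bound describes what the temperature costs. We ask what it buys: *how does the temperature affect the memory and the data needed to learn?*

We answer this question up to logarithmic factors. The table shows the answer for Q-table memory, constant $\beta$, large $S$ and $Z$, and $\epsilon\lesssim\tau$. Each row concerns learning that row's own operator to accuracy $\epsilon$.

| Operator over contexts | Transitions |
|---|---|
| Minimum | $\tilde\Theta(n\epsilon^{-4})$ |
| Squared-norm smoothing at scale $\tau$ | $\tilde\Omega(n\tau^{-2}\epsilon^{-2})$ |
| Softmin at temperature $\tau$ | $\tilde\Theta\big(n(\tau^{-4}+\epsilon^{-2})\big)$ |

Our contributions are the following.

- (Section 3) We give a *thinned* softmin backup, which erases its coarse model early and then tracks fewer contexts as its estimates improve. It attains the optimal tradeoff. With variance reduction, it learns the log-sum-exp Q-function at the non-robust rate.
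- (Section 4) We prove a matching lower bound for all memory-bounded learners. The bound also shows that no smoothing with the same bias beats the softmin, and that smoothness alone does not explain the gain.

## 2. Problem Formulations

Let $\mathcal S,\mathcal Z,\mathcal A$ be finite sets of endogenous states, contexts and actions, of sizes $S,Z\ge2$ and $A\ge1$. Write $x=(s,z,a)$ and $n=SZA$. The unknown nominal kernel is $P(s'|x)\bar P(z'|z)$. The reward $r(x)\in[0,1]$, the level $\beta\in(0,1)$ and the discount $\gamma\in[1/2,1)$ are known. Put $H=1/(1-\gamma)$. Unlabelled norms are sup norms.

For $V:\mathcal S\times\mathcal Z\to\mathbb R$ and an aggregator $F:\mathbb R^{\mathcal Z}\to\mathbb R$, define

$$f_x^V(z')=\sum_{s'}P(s'|x)V(s',z'),$$

$$(\mathcal B_FV)(x)=r(x)+\gamma(1-\beta)\sum_{z'}\bar P(z'|z)f^V_x(z')+\gamma\beta F(f_x^V).\tag{1}$$

Let $q_f(z)\propto e^{-f(z)/\tau}$ be the Gibbs law of $f$. We consider two softmins,

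$$\mathrm{SM}_\tau(f)=\langle q_f,f\rangle,\qquad \mathrm{LSE}_\tau(f)=-\tau\log\frac1Z\sum_z e^{-f(z)/\tau},$$

both equal to $\min f$ at $\tau=0$. Since $\mathrm{LSE}_\tau(f)=\mathrm{SM}_\tau(f)+\tau\,\mathrm{KL}(q_f\|\mathrm{unif})$,

$$\min f\le \mathrm{SM}_\tau(f)\le\mathrm{LSE}_\tau(f)\le\min f+\tau\log Z.\tag{2}$$

With $V=\mathbb E_{a\sim\pi}Q$, the choices $F=\min$ and $F=\mathrm{SM}_\tau$ give the operators (4) and (7) of Zhang et al. The choice $\mathrm{LSE}_\tau$ describes a context player who pays a KL penalty.

If $F$ is monotone and commutes with adding constants, then $\mathcal TQ=\mathcal B_F(\max_aQ)$ is a $\gamma$-contraction. We write $Q^*$ for its fixed point and $V^*=\max_aQ^*$. This covers $\mathrm{LSE}_\tau$. It does not cover $\mathrm{SM}_\tau$, which is not monotone.

**Data.** The learner sees $N$ transitions of one nominal trajectory, generated by a fixed stationary behavior policy. It knows a cover time $t_{\rm cov}$: from any start, all $n$ triples are visited within $t_{\rm cov}$ steps with probability at least $1/2$. An instance is *well covered* if the behavior policy is uniform and $t_{\rm cov}\le4n\log(2n)$.

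**Learners.** An *$M$-bit learner* retains $M$ bits between transitions. Its update is an arbitrary randomized function of these bits, the time and the current transition. Its output is computed from its final memory. The case $M=\tilde O(n)$ is the usual space-based meaning of *model-free*.

We study two tasks, each to be solved with probability at least $2/3$.

- *Backup task.* Given read-only access to $V\in[0,1]^{\mathcal S\times\mathcal Z}$, estimate $\mathcal B_FV$ to within $\epsilon$.
- *Q-task.* Estimate $Q^*$ to within $\epsilon$.

Tildes hide polylogarithmic factors in $n,H,t_{\rm cov},1/\epsilon$, and in Theorem 3.2 also in $1/\tau$.

### 2.1. A Motivating Example

Take $\mathcal S=\mathcal Z=\{0,1\}$, one action, uniform transitions and $r(s,z)=\mathbf 1\{s=z\}$. The context player cannot predict $s'$, so $Q^*=r+\gamma H/2$.

The tabular update (5) of Zhang et al. uses $\min_{z'}V(s',z')$ at the one observed $s'$. This is exact when the endogenous transition is deterministic. Here it lets the context player see $s'$, and the expected update has the fixed point $r+\gamma(1-\beta)H/2$. Their smoothed target has the same issue, because $\mathrm{SM}_\tau(r(s',\cdot))=1/(1+e^{1/\tau})<1/2$.

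One can remove the bias by storing, for every triple, a histogram of next states, a running sum for each context, or the samples themselves. Each repair takes much more space than a Q-table. The next two sections determine how much of that space is needed.

## 3. Memory-Bounded Robust Situational RL

### 3.1. The Effect of the Temperature

Define

$$\Psi(\omega)=\omega^{-2}\min\{S,Z,\omega^{-2}\}.$$

**Theorem 3.1.** *Let $\tau\in[0,1]$, $\epsilon\in(0,1/40]$ and $F\in\{\mathrm{SM}_\tau,\mathrm{LSE}_\tau\}$. Put*

$$\mathcal R=\frac1{\epsilon^2}+\frac nM\,\Psi\Big(\tau+\frac\epsilon\beta\Big).$$

*(a) There is $M_0=\tilde O(n)$ such that, for every $M\ge M_0$, an $M$-bit learner solves the backup task with $N=\tilde O(t_{\rm cov}\mathcal R)$.*

*(b) Let $S,Z$ be powers of two and $M\ge n$. Every $M$-bit learner that solves the backup task on all well-covered instances needs $N=\tilde\Omega(n\mathcal R)$.*

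*(c) For $F=\mathrm{LSE}_\tau$, both statements hold for the Q-task, with an extra factor $\mathrm{poly}(H)$ in the sample bound of (a).*

The proof is in Appendices A.2 and A.4. With unlimited memory the rate is $n/\epsilon^2$ at every temperature. Up to logarithms, the least memory $M\ge n$ that attains this rate is

$$M^*=n\big(1+\epsilon^2\,\Psi(\tau+\epsilon/\beta)\big).$$

For constant $\beta$ and large $S,Z$, this reads $M^*/n\approx1+\epsilon^2/(\tau+\epsilon)^4$. Two consequences follow.

- Model-free learning is sample-optimal exactly when $\tau\gtrsim\sqrt\epsilon$.
- At a fixed temperature, $M^*$ is not monotone in the accuracy. It rises to $n/\tau^2$ at $\epsilon\approx\tau$ and falls back to $n$ at $\epsilon\approx\tau^2$.

These statements concern the smoothed operator itself. Its backup can differ from the hard one by up to $\gamma\beta\tau\log Z$, so smoothing does not circumvent the lower bound at $\tau=0$.

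### 3.2. Thinned Softmin Backups

Fix a triple $x$ and write $f=f^V_x$. A pilot of $\tilde O(\tau^{-2})$ samples gives $\hat f$ with $\|\hat f-f\|\le\tau$. With $\hat q=q_{\hat f}$,

$$\mathrm{LSE}_\tau(f)=\mathrm{LSE}_\tau(\hat f)-\tau\log\mathbb E_{z\sim\hat q}\,e^{-(f(z)-\hat f(z))/\tau}.\tag{3}$$

The integrand is now bounded. Estimating its mean still requires many contexts from $\hat q$, and $\epsilon^{-2}$ further samples. Keeping the pilot throughout would multiply its size by $\epsilon^{-2}$ in the memory–time cost. We avoid this as follows, with $T=2^L\approx\epsilon^{-2}$.

1. For each $l=0,\dots,L$, draw a group of $T/2^l$ contexts from $\hat q$ and record their pilot values.
2. Record $\mathrm{LSE}_\tau(\hat f)$ and erase the pilot.
3. Feed the same fresh samples to all groups. Group $l$ measures how the plug-in integrand changes between $2^{l-1}$ and $2^l$ samples, and is then erased.
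4. Add the measured changes.

This is a multilevel Monte Carlo estimator in which the resource spent is memory multiplied by time. Every group costs $T$. Since large groups are short-lived, staggering the triples lets them share memory. A ratio of two such estimates handles $\mathrm{SM}_\tau$.

### 3.3. Model-Free Learning at the Non-Robust Rate

The thinned backup adapts to the variance and can estimate differences of backups. These properties give a much better horizon dependence than plain value iteration.

**Theorem 3.2.** *Let $F=\mathrm{LSE}_\tau$ and $\tau,\epsilon\in(0,1]$. A learner with $\tilde O(n)$ bits solves the Q-task on every finite RS-MDP with cover time $t_{\rm cov}$, using*

$$N=\tilde O\Big(t_{\rm cov}\Big(\frac{H^3}{\epsilon^2}+\frac{H^7}{\tau^2}+\frac{H^5}{\tau^4}\Big)\Big).$$

The proof is in Appendix A.3. The leading term is free of $\beta$ and, up to logarithms, of $\tau$. On well-covered instances it is $nH^3/\epsilon^2$. This is the minimax rate for ordinary MDPs with a generative model and unlimited memory (Azar et al., 2013).

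## 4. Lower Bounds

### 4.1. Hiding a Bad Context

Our lower bound applies to any aggregator that reacts to a small drop in the value of a few contexts.

**Theorem 4.1.** *Let $S,Z$ be powers of two, $M\ge n$ and $\epsilon\le1/40$. Suppose that $F(t\mathbf 1)=t$ for all $t$, and that some $\delta>0$ satisfies*

$$F\big(\tfrac12\mathbf 1-\tfrac\delta2\mathbf 1_C\big)\le\tfrac12-10\epsilon/\beta\quad\text{for all nonempty }C\subseteq\mathcal Z.\tag{4}$$

*Every $M$-bit learner that solves the backup task on all well-covered instances has*

$$N\ge c\Big(\frac n{\epsilon^2}+\frac{n^2\,\Psi(\delta)}{M\log^4(2N)}\Big),$$

*where $c>0$ is absolute. The same holds for the Q-task if $F$ is monotone and commutes with adding constants.*

If $F\le\min+\tau\log Z$, then (4) holds with $\delta=2\tau\log Z+20\epsilon/\beta$. Thus, up to logarithms, no constant-preserving aggregator with the bias guarantee (2) is cheaper to learn than the softmin.

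### 4.2. Why Not Another Smoothing

One might attribute Theorem 3.1 to the fact that $\nabla\mathrm{LSE}_\tau$ is $1/\tau$-Lipschitz from $\ell_\infty$ to $\ell_1$. To test this, let $Z\ge4$ and $p=1+1/\log Z$, and define

$$G_\tau(f)=\min_{q\in\Delta(\mathcal Z)}\ \langle q,f\rangle+\tau\|q-\mathrm{unif}\|_p^2 .$$

This aggregator is concave, monotone and symmetric. It commutes with adding constants and lies within $4\tau$ of the minimum. Moreover, $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex for $\|\cdot\|_p$ (Ball et al., 1994), and $\|\cdot\|_p\ge\|\cdot\|_1/e$. Hence $\nabla G_\tau$ is $O(\tau^{-1}\log Z)$-Lipschitz in the same norms.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $F=G_\tau$ and $\epsilon\le\beta\tau/3$. Both tasks need*

$$N=\tilde\Omega\Big(\frac{n^2}M\Psi\big(\sqrt{\tau\epsilon/\beta}\big)\Big).$$

*In particular, if $S,Z\ge\beta/(\tau\epsilon)$, a model-free learner needs $\tilde\Omega(n\beta^2\tau^{-2}\epsilon^{-2})$ transitions.*

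The softmin has a further property, which (3) exploits: its correction term is an average of functions of one context each.

## 5. Related Works

**Situational RL.** Dietterich et al. (2018) study the factorization into exogenous and endogenous parts. The RS-MDP and its softmin operator are due to Zhang et al. (2023), who bound the smoothing bias and do not analyze samples or memory. Pla et al. (2026) give sample bounds for non-robust MDPs with i.i.d. contexts. They use multilevel Monte Carlo with sampling oracles and store their samples.

**Model-free robust RL.** Wang & Zou (2021) treat contamination of the whole state. Liu et al. (2022) use multilevel estimators for KL balls with a simulator. The closest result in our data model is that of Jiao & Li (2026), who learn total-variation robust Q-functions from one trajectory with Q-table memory. In these models the inner minimization is explicit or has a scalar dual variable. In an RS-MDP it is a search over contexts. Sun et al. (2019) separate model-based from model-free learning under function approximation, by restricting access to states rather than memory.

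**Learning with bounded memory.** Our lower bound adapts the hide-and-seek method of Shamir (2014) and the data-processing arguments of Zhang et al. (2013), Braverman et al. (2016) and Dagan & Shamir (2018). Tradeoffs are known for competing with the best expert (Srinivas et al., 2022) and for hypothesis selection (Aliakbarpour et al., 2023). Both are hard-minimum problems. We know of no earlier tradeoff involving a temperature.

**Estimation techniques.** The telescoping estimator is multilevel Monte Carlo (Giles, 2008). Sampling from the Gibbs law of a coarse estimate appears in the planner of Grill et al. (2019). Our addition is to draw all contexts in advance, discard the coarse estimate and schedule the shrinking groups, which makes the two costs add. The outer loop of Theorem 3.2 follows Sidford et al. (2018) and Wainwright (2019). Lemma A.4 is the total-variance bound of Azar et al. (2013), in an all-policies form also used by Chen et al. (2026).

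## 6. Conclusions and Future Works

We determined, up to logarithms, how memory, samples and temperature trade off in robust situational backups. The memory cost is governed by the coarser of two scales, $\tau$ and $\epsilon/\beta$, and the softmin is an optimal smoothing in this respect. For the Q-task the tradeoff is tight at fixed $\gamma$. We have not determined the horizon dependence of its memory term, and the burn-in of Theorem 3.2 is probably not optimal.

## References

Aliakbarpour, M., Bun, M., and Smith, A. Hypothesis selection with memory constraints. *NeurIPS*, 2023.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

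Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

Dietterich, T. G., Trimponias, G., and Chen, Z. Discovering and removing exogenous state variables and rewards for reinforcement learning. *ICML*, 2018.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

Grill, J.-B., Domingues, O. D., Ménard, P., Munos, R., and Valko, M. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

Jiao, Y. and Li, G. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.

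Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z., and Zhou, Z. Distributionally robust Q-learning. *ICML*, 2022.

Pla, C., Richard, H., Abeille, M., and Perchet, V. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

Srinivas, V., Woodruff, D. P., Xu, Z., and Zhou, S. Memory bounds for the experts problem. *STOC*, 2022.

Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

Wainwright, M. J. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

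Wang, Y. and Zou, S. Online robust reinforcement learning with model uncertainty. *NeurIPS*, 2021.

Zhang, J., Zheng, Y., Zhang, C., Zhao, L., Song, L., Zhou, Y., and Bian, J. Robust situational reinforcement learning in face of context disturbances. *ICML*, 2023.

Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

## A. Proofs

A *word* has $\tilde O(1)$ bits. Tables and stored outputs are rounded to an inverse-polynomial grid, so running sums are exact. All formulas below are Lipschitz in these quantities with polynomial constants, and we omit the negligible rounding error. "With high probability" means that any prescribed inverse-polynomial failure probability costs only logarithmic factors. We take union bounds over all rounds and jobs.

### A.1. Sharing Memory among Triples

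Divide the trajectory into *rounds* of $\tilde O(t_{\rm cov})$ steps. A stretch of $k\,t_{\rm cov}$ steps misses some triple with probability at most $2^{-k}$. So with high probability every round visits every triple.

We use only the first visit to each triple in each round, which takes $n$ flag bits. The outcomes of these visits can be drawn independently in advance. We may therefore assume that each round gives each $x$ one independent sample from $P(\cdot|x)\otimes\bar P(\cdot|z)$.

A *job* processes the samples of one triple. It uses $\tilde O(1)$ buffers. Buffer $i$ holds $m_i=O(Z)$ words during $t_i$ consecutive rounds, at a fixed offset from the start of the job. The *area* of the job is $\mathsf a=\sum_im_it_i$. Scalar outputs are kept in tables of total size $\tilde O(n)$.

**Lemma A.1.** *For any $m\ge n$, a job of duration $t$ and area $\mathsf a$ can be run on all $n$ triples in $t+n\mathsf a/m$ rounds with $\tilde O(m)$ words.*

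*Proof.* Let $\lambda=m/\mathsf a$, and start job $k=0,\dots,n-1$ at round $\lfloor k/\lambda\rfloor$. In any round, at most $\lambda t_i+1$ jobs hold buffer $i$. The buffers thus occupy at most $\lambda\mathsf a+\sum_im_i=m+\tilde O(Z)$ words. ∎

### A.2. Proof of the Upper Bounds in Theorem 3.1

Fix $x$ and let $s_1,s_2,\dots$ be i.i.d. from $P(\cdot|x)$. Let $v(s,z)$ take values in $\mathbb R$ or $\mathbb R^2$ and be readable from stored tables. Let $\psi_z$ be real functions, each specified by $O(1)$ words. Put

$$g_t(z)=\psi_z\Big(\frac1t\sum_{i\le t}v(s_i,z)\Big),\qquad g(z)=\psi_z\big(\mathbb E\,v(s_1,z)\big),\qquad g_{1/2}=0.$$

For $T=2^L$, draw contexts $z_{l,i}\sim\hat q$ independently of each other and of the samples. Define

$$\hat g=\sum_{l=0}^L\frac{2^l}T\sum_{i=1}^{T/2^l}\big(g_{2^l}-g_{2^{l-1}}\big)(z_{l,i}).$$

**Lemma A.2 (Thinning).** *Suppose that $\mathbb E_{\hat q}\,g^2\le\varsigma^2$ and $\mathbb E\,\mathbb E_{\hat q}(g_t-g)^2\le\varsigma^2/t$ for all integers $t\ge1$. Then*

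$$\mathbb E\big(\hat g-\mathbb E_{\hat q}\,g\big)^2\le6(L+1)\varsigma^2/T.$$

*Once the contexts are drawn, $\hat g$ is computable without $\hat q$, in duration $T$ and area $O((L+1)T)$.*

*Proof.* Condition on the samples. The levels are then independent, and their means telescope to $\mathbb E_{\hat q}\,g_T$. Hence

$$\mathbb E(\hat g-\mathbb E_{\hat q}g)^2\le\mathbb E\big(\mathbb E_{\hat q}(g_T-g)\big)^2+\sum_{l=0}^L\frac{2^l}T\,\mathbb E\,\mathbb E_{\hat q}(g_{2^l}-g_{2^{l-1}})^2 .$$

The first term is at most $\varsigma^2/T$ by Jensen's inequality. By the triangle inequality in $L^2$, level $0$ contributes at most $4\varsigma^2/T$. Each other level contributes at most $(1+\sqrt2)^2\varsigma^2/T$.

For each distinct context at level $l$, store its name, its multiplicity, $\psi_z$, and the sums over the first $2^{l-1}$ and $2^l$ samples. This takes $O(\min\{Z,T/2^l\})$ words for $2^l$ rounds. ∎

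For a table $U$, let $\sigma_U^2=\mathbb E_{z\sim q_f}\mathrm{Var}_{s'\sim P(\cdot|x)}U(s',z)$, where $f=f_x^U$.

**Lemma A.3.** *Let $0<\tau\le1\le D$ and $\eta\in(0,1]$, and let $U$ take values in $[0,D]$. Each quantity below can be estimated with high probability by a job of duration $\tilde O(D^2/\tau^2+\eta^{-2})$ and area $\tilde O(\Psi(\tau/D)+\eta^{-2})$:*

*(a) $\mathrm{LSE}_\tau(f_x^U)$, to within $\eta(1+\sigma_U)$;*

*(b) $\mathrm{SM}_\tau(f_x^U)$, to within $\eta D$;*

*(c) $\mathrm{LSE}_\tau(f_x^V)-\mathrm{LSE}_\tau(f_x^U)$, to within $\eta uD/\tau$, provided $\|V-U\|\le u\le\tau$.*

*Proof.* Write $f=f_x^U$. By Hoeffding's inequality, $t_0=O(D^2\tau^{-2}\log(2Z))$ samples give an empirical mean $\hat f$ with $\|\hat f-f\|\le\tau$, with probability at least $0.95$. Store this pilot as a list of samples, a histogram or $Z$ running sums, whichever is smallest. Its area is $O(t_0\min\{S,Z,t_0\})=\tilde O(\Psi(\tau/D))$.

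Condition on an accurate pilot and set $\hat q=q_{\hat f}$. Let $c_z(y)$ be $(y-\hat f(z))/\tau$ clipped to $[-1,1]$. The clipping is inactive at $y=f(z)$. Put $\zeta=\sqrt{(L+1)/T}$. The errors in the next three paragraphs are root mean square errors.

(a) Apply Lemma A.2 with $v=U$ and $\psi_z=e^{-c_z}$. This function is bounded by $e$ and is $(e/\tau)$-Lipschitz. The target $W=\mathbb E_{\hat q}g$ lies in $[1/e,e]$, and $q_f=\hat qg/W\ge e^{-2}\hat q$. We may thus take $\varsigma=O(1+\sigma_U/\tau)$. Let $\hat W$ be the estimate clipped to $[1/e,e]$. Substituting it in (3) gives error $O((\tau+\sigma_U)\zeta)$.

(b) Let $\ell(z)=(\hat f(z)-\min\hat f)/\tau$, so that $\hat q(z)\le e^{-\ell(z)}$. Splitting at $\ell=2+\log Z$ gives $\mathbb E_{\hat q}\ell^2\le2(2+\log Z)^2$. Use $\psi_z=e^{-c_z}(\ell(z)+c_z)$, and call the target $W'$. Then
$$\mathrm{SM}_\tau(f)=\min\hat f+\tau W'/W.$$
The function $\psi_z$ is bounded by $e(\ell(z)+1)$ and is $e(\ell(z)+2)/\tau$-Lipschitz. So $|W'|=O(\log(2Z))$, and we may take $\varsigma=O(D\log(2Z)/\tau)$. For any estimate $\hat W'$,
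$$|\hat W'/\hat W-W'/W|\le e|\hat W'-W'|+e^2|W'|\,|\hat W-W|.\tag{5}$$
The resulting error in $\mathrm{SM}_\tau(f)$ is $O(D\zeta\log(2Z))$.

(c) Use $v=(U,V-U)$ and $\psi_z(y,y')=e^{-c_z(y)}(e^{-y'/\tau}-1)$, and call the target $W''$. The desired difference equals $-\tau\log(1+W''/W)$, and $1+W''/W\in[1/e,e]$. On $|y'|\le u$, the function $\psi_z$ is bounded by $2eu/\tau$. It is $(2eu/\tau^2)$-Lipschitz in $y$ and $(e^2/\tau)$-Lipschitz in $y'$. We may thus take $\varsigma=O(uD/\tau^2)$. Apply (5) to $W''$ and clip the argument of the logarithm to $[1/e,e]$. The error is $O(uD\zeta/\tau)$.

In each case, Chebyshev's inequality with $T=\tilde O(\eta^{-2})$ gives the claimed accuracy with overall probability at least $0.9$. Take the median of logarithmically many consecutive independent runs. ∎

*Proof of Theorem 3.1(a).* Estimate the nominal expectation in (1) to within $\epsilon/2$ by a running average over $\tilde O(\epsilon^{-2})$ rounds. It remains to estimate $F(f^V_x)$ to within $\alpha=\epsilon/(2\beta)$. Let $\omega=\tau+2\alpha$, and note that $\omega\ge\epsilon$.

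Suppose first that $\tau\log Z\le\alpha/2$. Run a pilot of accuracy $\alpha/2$ and return $\min\hat f$. By (2), the error is at most $\alpha$. In this case $\omega\le3\alpha$.

Otherwise $\omega\le(1+4\log Z)\tau$. Use Lemma A.3(a) or (b) with $D=1$ and $\eta=\epsilon/4$.

In both cases the duration is $\tilde O(\epsilon^{-2})$ and the area is $\tilde O(\epsilon^{-2}+\Psi(\omega))$. Apply Lemma A.1 with $m=\tilde\Omega(M)$, where $m\ge n$ by the choice of $M_0$. ∎

*Proof of the upper bound in Theorem 3.1(c).* Run $\tilde O(H)$ steps of value iteration, clipping the iterates to $[0,H]$, with backups accurate to $\epsilon/(2H)$. By contraction, the final error is at most $\epsilon$. After division by $H$, each step is a backup task with temperature $\tau/H$ and accuracy $\epsilon/(2H^2)$. This changes $\mathcal R$ by a factor $\mathrm{poly}(H)$. ∎

### A.3. Proof of Theorem 3.2

Write $\mathcal B=\mathcal B_{\mathrm{LSE}_\tau}$, and let $q_x^*$ be the Gibbs law of $f_x^{V^*}$. Define

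$$P_x^*=P(\cdot|x)\otimes\big((1-\beta)\bar P(\cdot|z)+\beta q_x^*\big),\qquad\sigma(x)^2=\mathrm{Var}_{P_x^*}V^*.$$

For a function $\phi$ on triples, let $(\mathcal L\phi)(x)=\gamma\,\mathbb E_{y\sim P_x^*}\max_a\phi(y,a)$. The map $\mathcal L$ is monotone and positively homogeneous, and $\mathcal L(\phi+t)=\mathcal L\phi+\gamma t$ for constants $t$.

**Lemma A.4.** *The solution of $\rho=\sigma+\mathcal L\rho$ satisfies $0\le\rho\le2H^{3/2}$.*

*Proof.* For $x=(y,a)$, put $w=\gamma P_x^*V^*$. Since $r\ge0$, (2) gives $0\le w\le Q^*(x)\le V^*(y)\le H$. Hence $V^*(y)^2-w^2\le2H(V^*(y)-w)$. With $\Phi=2HV^*-(V^*)^2\in[0,H^2]$, it follows that

$$\gamma^2\sigma(x)^2\le\gamma P_x^*(V^*)^2-w^2\le\Phi(y)-\gamma P_x^*\Phi.$$

Telescoping gives $\mathbb E\sum_t\gamma^t\sigma(x_t)^2\le H^2/\gamma^2$ under every policy in the MDP with kernel $P^*$. The function $\rho$ is the optimal Q-function of that MDP with reward $\sigma$. Cauchy–Schwarz gives $\rho\le H^{3/2}/\gamma$. ∎

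**Lemma A.5.** *For every $Q$, we have $|\mathcal TQ-Q^*|\le\mathcal L|Q-Q^*|+\|Q-Q^*\|^2/(2\tau)$ pointwise.*

*Proof.* We have $\mathrm{LSE}_\tau(f+g)-\mathrm{LSE}_\tau(f)=-\tau\log\mathbb E_{q_f}e^{-g/\tau}$. By Jensen's inequality and Hoeffding's lemma, this is within $\|g\|^2/(2\tau)$ of $\langle q_f,g\rangle$. Apply this with $f=f_x^{V^*}$ and $g=f_x^{V-V^*}$, where $V=\max_aQ$. Then use $|V-V^*|\le\max_a|Q-Q^*|$. ∎

*Proof of Theorem 3.2.* We use Lemma A.1 with $m=n$ throughout. The number of rounds for a job is then its duration plus its area. With $D=H$, each use of Lemma A.3 costs $\tilde O(H^4/\tau^4+\eta^{-2})$ rounds.

*Initialization.* Run clipped value iteration to accuracy $\tau/(16H)$. This takes $\tilde O(H)$ backups with $\eta=\Theta(\tau/H^3)$, and so $\tilde O(H^7/\tau^2+H^5/\tau^4)$ rounds.

We now describe an epoch that halves the error. Its input is a table $Q_0$ with values in $[0,H]$ and $\|Q_0-Q^*\|\le u\le\tau/(16H)$. Put $U=\max_aQ_0$.

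*Reference backup.* Let $\eta=u/(48H^{3/2})$. Let $\sigma_0$ and $\sigma_1$ be the standard deviations of $V^*$ under $P(\cdot|x)\otimes\bar P(\cdot|z)$ and $P(\cdot|x)\otimes q_x^*$, respectively.

Since $\eta\le1/H$, Bernstein's inequality shows that $\tilde O(\eta^{-2})$ samples estimate the nominal expectation of $U$ to within $\eta(1+\sigma_0+u)$. Lemma A.3(a) estimates the softmin term to within $\eta(1+\sigma_U)$. The Gibbs law of $f^U_x$ is at most $e^2q_x^*$, so $\sigma_U\le e(\sigma_1+u)$.

Standard deviation is concave in the law, so $(1-\beta)\sigma_0+\beta\sigma_1\le\sigma(x)$. We obtain a table $\hat B$ with

$$|\hat B-\mathcal BU|\le3\eta(1+\sigma)=\frac{u(1+\sigma)}{16H^{3/2}}.$$

*Inner iterations.* Let $V_k=\max_aQ_k$ and $Q_{k+1}=\hat B+\hat D_k$, where $\hat D_k$ estimates $\mathcal BV_k-\mathcal BU$ to within $u/(16H)$. When $\|V_k-U\|\le3u$, such an estimate costs $\tilde O(H^4/\tau^4)$ rounds. Indeed, use Hoeffding's inequality for the nominal part, and Lemma A.3(c) with radius $3u$ and $\eta=\tau/(48H^2)$ for the rest.

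We claim that $e_k=|Q_k-Q^*|$ satisfies

$$e_k\le\gamma^ku+\frac{u\rho}{16H^{3/2}}+\frac u4.\tag{6}$$

This holds at $k=0$. If it holds at $k$, then $\|e_k\|\le2u$ by Lemma A.4, so $\|V_k-U\|\le3u$. Lemma A.5 gives

$$e_{k+1}\le\mathcal Le_k+\frac{2u^2}\tau+\frac{u(1+\sigma)}{16H^{3/2}}+\frac u{16H}\le\mathcal Le_k+\frac{u\sigma}{16H^{3/2}}+\frac u{4H}.$$

Substituting (6) and using $\rho=\sigma+\mathcal L\rho$ proves (6) at $k+1$.

At $k=\lceil H\log8\rceil$, (6) yields $\|e_k\|\le u/2$. Clip this iterate to $[0,H]$, and start another epoch if $u/2>\epsilon$. An epoch costs $\tilde O(H^3/u^2+H^5/\tau^4)$ rounds and uses $\tilde O(n)$ words. Summing over the logarithmically many epochs proves the theorem. ∎

### A.4. Proofs of the Lower Bounds

**Instances.** Let $d\le\min\{S/2,Z\}$ be a power of two, and let $0<\delta\le1/2$. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Write states as $s=(i,j,\chi)\in[S/(2d)]\times[d]\times\{\pm1\}$. Partition $\mathcal Z$ into equal classes $C_1,\dots,C_d$, and set

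$$V(s,z)=r(s,z,a)=\tfrac12\big(1-\chi h_\theta(j)\big)\qquad\text{for }z\in C_\theta.$$

The initial state, the contexts and the actions are uniform. In the *null* instance, every $P(\cdot|x)$ is uniform. The instance *planted at* $(x,\theta)$ changes one row to

$$P\big((i,j,\chi)\,|\,x\big)=\big(1+\delta\chi h_\theta(j)\big)/S.$$

At every step, each triple has conditional probability between $1/(2n)$ and $2/n$. All these instances are therefore well covered. By orthogonality,

$$f_x^V=\tfrac12\mathbf 1\ \text{ (null)},\qquad f_x^V=\tfrac12\mathbf 1-\tfrac\delta2\mathbf 1_{C_\theta}\ \text{ (planted)}.\tag{7}$$

We use the following standard data-processing inequality.

**Lemma A.6.** *Suppose $|d\nu'/d\nu-1|\le\kappa\le1/2$. Let a channel map $Y$ to a finite-valued $\Pi$, with output laws $\mathsf P$ under $Y\sim\nu$ and $\mathsf P'$ under $Y\sim\nu'$. Then $\mathrm{KL}(\mathsf P\|\mathsf P')\le2\kappa^2I_\nu(Y;\Pi)$.*

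*Proof.* Let $\nu_\pi$ be the law of $Y\sim\nu$ given $\Pi=\pi$. Then
$$\varphi(\pi):=\frac{\mathsf P'(\pi)}{\mathsf P(\pi)}-1=\int\Big(\frac{d\nu'}{d\nu}-1\Big)\,d(\nu_\pi-\nu).$$
We have $|\varphi|\le1/2$, and Pinsker's inequality gives $\varphi(\pi)^2\le2\kappa^2\mathrm{KL}(\nu_\pi\|\nu)$. Average $-\log(1+\varphi)\le-\varphi+\varphi^2$ under $\mathsf P$, and use $\mathbb E_{\mathsf P}\varphi=0$. ∎

**Lemma A.7.** *Let $M\ge n$. Suppose that the output law of an $M$-bit learner under the null instance is at total variation distance at least $1/3$ from its output law under every planted instance. Then, for an absolute $c_0>0$:*

*(a) $N\ge2n/(9\delta^2)$;*

*(b) if $d\delta^2\log^2(2N)\le c_0$, then $MN\ge c_0n^2d/(\delta^2\log^2(2N))$.*

*Proof.* (a) Under the null instance, each $x$ is visited $N/n$ times in expectation. Each visit contributes $-\frac12\log(1-\delta^2)\le\delta^2$ to the KL divergence between the null and planted trajectory laws. By Pinsker's inequality, that divergence is at least $2/9$.

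(b) For small $c_0$, part (a) gives $N\ge nd$. Split the trajectory into $J\le2N/(nd)$ blocks of at most $nd$ steps.

*Step 1: stacks of signs.* In each block, give every pair $(x,j)$ a fresh stack of independent signs. Their mean is $\delta h_\theta(j)$ if the instance is planted at $(x,\theta)$, and zero otherwise. To leave $x_t$, draw the next $i$, $j$, context and action uniformly, and take $\chi$ from stack $(x_t,j)$. This generates the correct trajectory law.

Given $x_0,\dots,x_{t-1}$, step $t$ uses a specified stack with probability at most $2/(nd)$. This conditioning determines the stacks used up to step $t-2$. So the probability that at least $k$ steps of one parity in a block use that stack is at most
$$\binom{nd/2}k\Big(\frac2{nd}\Big)^k\le\frac1{k!}.$$
Choose $k=O(\log(2N))$ with $4N/k!\le1/50$, and cut every stack to depth $K=2k$. Use the sign $+1$ if a stack runs out. In every instance, this changes the trajectory law by at most $1/50$ in total variation.

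*Step 2: Gaussian cells.* For each block $b$ and each *cell* $(x,\theta)$, draw an independent vector $Y_{b,x,\theta}\in\mathbb R^K$. Its law is $\nu_1=\mathcal N(\mu\mathbf 1,I)$ at the planted cell and $\nu_0=\mathcal N(0,I)$ elsewhere. Let stack $(x,j)$ be the coordinatewise sign of
$$d^{-1/2}\sum_\theta h_\theta(j)\,Y_{b,x,\theta}.$$
The Hadamard rotation is orthogonal, so all these signs are independent. They have the required means if $\Pr(|\mathcal N(0,1)|\le\mu/\sqrt d)=\delta$. This choice satisfies $\mu\le2\delta\sqrt d$.

*Step 3: a bounded likelihood ratio.* Let $\lambda=\mu\sqrt K$ and $\xi=\langle\mathbf 1,Y\rangle/\sqrt K-\lambda/2$, so that $d\nu_1/d\nu_0=e^{\lambda\xi}$. Choose $R\ge1$ with $R^2=O(\log(2N))$ and $2Je^{-(R-1)^2/2}\le1/50$. For small $c_0$, the hypothesis gives $\lambda R\le1/4$.

By symmetry, the event $E=\{|\xi|\le R\}$ has the same probability under $\nu_0$ and $\nu_1$. Let $\nu'$ equal $\nu_1$ on $E$ and $\nu_0$ off $E$. Then $\nu'$ is a probability law, and
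$$|d\nu'/d\nu_0-1|\le\kappa:=2\lambda R\le\tfrac12,\qquad\kappa^2\le16\delta^2dKR^2.$$
Replacing $\nu_1$ by $\nu'$ in all blocks costs at most $J\nu_1(E^c)\le1/50$ in total variation.

*Step 4: information.* Let $\Pi_b$ consist of the learner's memory and the current $(s,z)$ after block $b$. Its entropy is at most $M\log2+\log n\le2M$. It is generated from $\Pi_{b-1}$ and the cells of block $b$ by a channel that does not depend on the instance.

Under the null instance, the cells are independent of each other and of $\Pi_{b-1}$. Hence
$$\sum_{x,\theta}I(Y_{b,x,\theta};\Pi_b\mid\Pi_{b-1})\le2M.$$
Let $\mathsf P_0$ and $\mathsf P'_{x,\theta}$ be the laws of $(\Pi_0,\dots,\Pi_J)$ in the null and modified planted simulations. Apply the chain rule for KL divergence, and then Lemma A.6 conditionally on each $\Pi_{b-1}$. This gives
$$\frac1{nd}\sum_{x,\theta}\mathrm{KL}(\mathsf P_0\|\mathsf P'_{x,\theta})\le\frac{4\kappa^2JM}{nd}\le\frac{128KR^2\delta^2MN}{n^2d}.$$
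Each of these pairs of laws is at total variation distance at least $1/3-3/50>1/4$. Each divergence is therefore at least $1/8$. Since $KR^2=O(\log^2(2N))$, part (b) follows. ∎

*Proof of Theorem 4.1.* We first show that Lemma A.7 applies whenever planting changes $\mathcal B_FV$ by at least $5\epsilon$.

For the backup task, the null and planted targets are then more than $2\epsilon$ apart. For the Q-task, the null fixed point is $Q^0=r+\gamma H/2$. Let $\mathcal T$ be the planted operator and $Q^*$ its fixed point. Since $F$ commutes with adding constants,
$$5\epsilon\le\|\mathcal TQ^0-Q^0\|\le(1+\gamma)\|Q^0-Q^*\|.$$
The targets are again more than $2\epsilon$ apart. In either task, success probability $2/3$ forces total variation distance at least $1/3$.

For the first term, use the instances with $d=1$ and bias $20\epsilon$. Both vectors in (7) are constant, so the backup changes by $10\gamma\epsilon\ge5\epsilon$. Lemma A.7(a) gives $N=\Omega(n/\epsilon^2)$.

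For the second term, take $\delta$ from (4). Suppose that $\delta>1/2$ or $\delta^2\log^2(2N)>c_0$. Then $\Psi(\delta)=O(\log^4(2N))$, so the second term is $O(n)$ and is covered by the first.

Otherwise, let $d$ be the largest power of two not exceeding
$$\min\big\{S/2,\ Z,\ c_0/(\delta^2\log^2(2N))\big\}.$$
By (7), planting does not increase the nominal term of the backup. By (4), it lowers the last term by at least $10\gamma\epsilon\ge5\epsilon$. Since $d=\Omega(\min\{S,Z,\delta^{-2}\}/\log^2(2N))$, Lemma A.7(b) completes the proof. ∎

*Proof of the lower bounds in Theorem 3.1.* By (2), condition (4) holds with $\delta=2\tau\log Z+20\epsilon/\beta$. This $\delta$ is at most $O(\log(2Z))\cdot(\tau+\epsilon/\beta)$, so $\Psi(\delta)=\tilde\Omega(\Psi(\tau+\epsilon/\beta))$. We may assume $N\le n\mathcal R$, in which case $\log(2N)=\tilde O(1)$. Apply Theorem 4.1. ∎

*Proof of Corollary 4.2.* Put $\delta=\sqrt{640\tau\epsilon/\beta}$ and $t=\delta/(16\tau)$. The assumption on $\epsilon$ gives $t\le1$. For a nonempty $C$, pick $z\in C$ and take $q=(1-t)\,\mathrm{unif}+t\mathbf 1_{\{z\}}$. Since $\|q-\mathrm{unif}\|_p\le2t$,

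$$G_\tau\big(\tfrac12\mathbf 1-\tfrac\delta2\mathbf 1_C\big)\le\frac12-\frac{t\delta}2+4\tau t^2=\frac12-\frac{\delta^2}{64\tau}=\frac12-\frac{10\epsilon}\beta .$$

Thus (4) holds, and Theorem 4.1 applies. ∎
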